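# The Limits of Elimination in Approval-Based Committee Voting: Proportionality and Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse Sequential PAV, Thiele's elimination method, was recently shown to have proportionality degree zero. We determine how much of this failure is due to elimination itself. Call a deterministic, anonymous rule an *elimination rule* if it is committee monotone and its committee does not change when a voter who approves only winners joins the election. For a non-decreasing function $d$, we prove that some elimination rule has proportionality degree at least $d(\ell)$ for all large $\ell$ if and only if $\sum_\ell d(\ell)/\ell^2$ converges. Thus degree $\ell/\log\ell$ is out of reach, while a new polynomial-time elimination rule attains $\Omega(\ell/\log^2\ell)$. Moreover, no elimination rule satisfies Justified Representation, approximates Extended Justified Representation within a constant factor, or guarantees a constant fraction of the maximum PAV score.

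## 1 Introduction

A committee can be assembled by adding candidates or by striking them out. Thiele (1895) proposed one method of each kind as a tractable substitute for Proportional Approval Voting (PAV), and he favored the second (Janson, 2016). It is now called *Reverse Sequential PAV* (RevSeqPAV), and the LiquidFeedback platform uses it to order proposals (Behrens et al., 2014).

Elimination has two structural attractions. First, it produces a ranking, so no winner is displaced when a seat is added. This is committee monotonicity. Second, a new voter who approves only winners cannot disturb the outcome, because she strengthens only candidates that were not going to be struck out. This yields support monotonicity with additional voters, which Sequential PAV and Sequential Phragmén both fail (Sánchez-Fernández and Fisteus, 2019; Lackner and Skowron, 2023).

The record on proportionality is much worse. Aziz (2017) showed that RevSeqPAV violates Justified Representation (JR). Answering questions of Skowron et al. (2017) and Lackner and Skowron (2023), Papasotiropoulos (2026) proved that its proportionality degree and its approximation ratio for the PAV score are both zero. He also obtained guarantees for a small number $r$ of deletions: Extended Justified Representation (EJR) for $r\le2$, and $(1/r)$-EJR in general.

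These results concern one way of choosing the next candidate to delete. Did Thiele merely pick the wrong score, or must every method with these two attractions be disproportional? Neither property is an obstacle by itself. Sequential Phragmén has the first, with proportionality degree at least $(\ell-1)/2$ (Skowron, 2021). PAV has the second, with the optimal degree $\ell-1$ (Aziz et al., 2018).

### 1.1 Contributions

We take the two properties as the definition of an *elimination rule* (Definition 1) and study all deterministic, anonymous rules that have them, with no limit on computation.

On the proportionality side, we first show that no elimination rule satisfies JR (Theorem 2). Our main result (Theorem 9) then identifies exactly which growth rates of the proportionality degree are possible:

> For non-decreasing $d$, some elimination rule has proportionality degree at least $d(\ell)$ for all sufficiently large $\ell$ if and only if $\sum_{\ell\ge1}d(\ell)/\ell^2<\infty$.

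In particular, no elimination rule has linear proportionality degree or satisfies $\alpha$-EJR for a constant $\alpha>0$.

Most of Thiele's loss is nevertheless avoidable. We give a polynomial-time elimination rule with degree $\Omega(\ell/\log^2\ell)$. It satisfies JR up to a constant factor in the group size, and EJR up to a factor $O(\log^2(2k))$ for $k$ seats, however many candidates are deleted (Corollary 8). To our knowledge, no rule satisfying committee monotonicity and support monotonicity with additional voters was known to have positive proportionality degree at any level. The constants are large, so these are asymptotic guarantees.

On the optimization side, every elimination rule has approximation ratio $O((\log m/m)^{1/3})$ for the PAV score on elections with $m$ candidates (Theorem 10).

The closest earlier work, besides Papasotiropoulos (2026), is that of Do et al. (2022). They show that EJR loses a harmonic factor when candidates arrive online and must be accepted or rejected immediately. We borrow their threshold acceptance step, and our impossibility also adds up costs over levels of cohesiveness. An elimination rule, however, sees the whole election and never has to commit to a winner early, so their construction does not apply. Our rule also adapts the barrier method of Batson et al. (2012).

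Treating backward greedy procedures as a class follows the literature on deferred-acceptance auctions (Milgrom and Segal, 2020; Dütting et al., 2017). Robustness to fully satisfied voters has been studied for proportionality axioms, rather than rules, by Dong and Peters (2026). Becker and Frank (2026) prove a different impossibility for committee monotone rules, involving Pareto optimality.

## 2 Preliminaries

Let $C$ be a set of $m$ candidates. A *profile* $P$ is a multiset of $n\ge1$ ballots, where voter $i$ approves a non-empty set $A_i\subseteq C$. We write $P+P'$ for the union of two profiles, $P+X$ for $P$ with one additional ballot $X$, and $N(c)$ for the set of voters approving $c$.

The *satisfaction* of voter $i$ from $S\subseteq C$ is $\operatorname{sat}_i(S)=|A_i\cap S|$. She is *represented* if it is positive. The *PAV score* of $S$ is $\sum_iH(\operatorname{sat}_i(S))$, where $H(t)=1+\frac12+\dots+\frac1t$.

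A *rule* $\mathcal R$ returns a committee $\mathcal R(P,k)$ of size $k$ for every $C$, every $P$ and every $1\le k\le m$. Thus all rules in this paper are deterministic and anonymous.

**Definition 1.** A rule $\mathcal R$ is an *elimination rule* if it has the following two properties.

- **(E1)** *Committee monotonicity:* $\mathcal R(P,k)\subseteq\mathcal R(P,k+1)$ for all $P$ and $k<m$.
- **(E2)** *Independence of fully satisfied voters:* if $X\subseteq\mathcal R(P,k)$, then $\mathcal R(P+X,k)=\mathcal R(P,k)$.

Property (E2) is stronger than support monotonicity with additional voters, which asks only that $X\subseteq\mathcal R(P+X,k)$. The next observation explains our terminology.

**Proposition 1.** Consider a procedure that starts from $C$ and repeatedly deletes a candidate of lowest score, breaking ties by a fixed order, until $k$ candidates remain. Scores may depend on the profile and on earlier deletions, but not on $k$. Suppose that, given the same earlier deletions, adding a voter who approves only remaining candidates does not lower the scores of her candidates and does not change any other score. Then the procedure is an elimination rule.

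*Proof.* The deletion order does not depend on $k$, which gives (E1). Let $X\subseteq\mathcal R(P,k)$. Suppose that the runs on $P$ and $P+X$ agree so far and that more than $k$ candidates remain. The candidate deleted next on $P$ is not in $X$. Its score is the same on $P+X$, and no other score has decreased, so it is deleted there too. Induction gives (E2). ∎

**Example 1.** RevSeqPAV scores a member $c$ of the remaining set $S$ by its marginal loss $\sum_{i\in N(c)}1/\operatorname{sat}_i(S)$, so it is an elimination rule. The same holds for the reverse sequential version of every Thiele method, for Approval Voting, and for Satisfaction Approval Voting.

We use the proportionality notions of Aziz et al. (2017) and Skowron (2021).

**Definition 2.** A group of voters $V$ is *$\ell$-cohesive* if $|V|\ge\ell n/k$ and its members approve at least $\ell$ common candidates.

- A rule satisfies *JR* if every $1$-cohesive group always contains a represented voter.
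- For $\alpha\in(0,1]$, it satisfies *$\alpha$-EJR* if, for every $\ell$, every group of at least $\ell n/(\alpha k)$ voters with $\ell$ common candidates always contains a voter of satisfaction at least $\ell$. The case $\alpha=1$ is EJR.
- Its *proportionality degree* $d_{\mathcal R}(\ell)$ is the infimum, over all elections and all $\ell$-cohesive groups, of the group's average satisfaction.

The function $d_{\mathcal R}$ is non-decreasing, and $d_{\mathcal R}(\ell)\le\ell$. For every non-decreasing $d\ge0$, grouping the terms with $2^t\le\ell<2^{t+1}$ shows that

$$\sum_{\ell\ge1}\frac{d(\ell)}{\ell^2}<\infty\iff\sum_{t\ge1}\frac{d(2^t)}{2^t}<\infty.\tag{1}$$

We also use the inequality of Hoeffding (1963): if $Y$ is a sum of $\rho$ independent $\{0,1\}$-valued variables and $\varepsilon>0$, then $\Pr[Y\ge\mathbb EY+\varepsilon\rho]\le\exp(-2\varepsilon^2\rho)$.

## 3 Proportionality Guarantees of Elimination Rules

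Both impossibility proofs in this section build the profile in steps. In each step we ask the rule for a large committee, which serves as a shortlist. We then find a set of voters for which no shortlisted candidate from the current step is especially useful. All later voters approve only shortlisted candidates, so by (E2) the rule can never revise its shortlist. Auxiliary voters, called *anchors*, force the candidates needed in later steps to stay on it.

**Theorem 2.** No elimination rule satisfies JR.

*Proof.* Suppose that $\mathcal R$ is an elimination rule satisfying JR. Let $\beta=80000$ and let $Q$ be a large multiple of $10^4$. Put $\rho_j=Q^{\beta+1-j}$ for $1\le j\le\beta+1$, and $\Gamma=100\rho_1$.

There are $\beta$ *blocks*, each a table with $100$ rows and $\Gamma$ columns. Every cell holds $M$ *regular* voters, where $M$ is chosen last so that all group sizes below are integers. Put $q=10^4M$ and $k=808\Gamma$. Then $\beta M=8q$, and there are $800\Gamma q$ regular voters.

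There are $\beta+1$ families of candidates. Each candidate has an *electorate* of regular voters.

- For $j\le\beta$, cut each cell of block $j$ into *atoms* of $q/\rho_j$ voters. Family $j$ has a *local* candidate for every set of $\rho_j$ atoms lying in distinct columns of block $j$. Its electorate is their union, of size $q$.
- Family $\beta+1$ has a *global* candidate for every column index and every choice of one row per block. Its electorate consists of the $\beta$ corresponding cells and has size $8q$.

Let $p_j$ be the size of family $j$. Each of its candidates has $8\Gamma q/((\beta+1)p_j)$ anchors, who approve that candidate only. Hence every profile below has $n\le kq$ voters.

For $j\le\beta$, put $K_j=101(\beta+1)\max_{i>j}p_i$. Then $K_1\ge\dots\ge K_\beta\ge k$, and each candidate of a family $i>j$ has at least $n/K_j$ anchors. Since $\ln K_j=O(\rho_{j+1}\ln Q)$, we can fix $Q$ so that $K_j<\exp(2\cdot10^{-8}\rho_j)$ for all $j$. In particular, $K_1<100^{\rho_1}\le m$.

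Start with the anchors and with $W_0=C$. For $j=1,\dots,\beta$, do the following.

1. Add the voters of block $j$. Each approves the candidates whose electorate contains her and is disjoint from the previously chosen sets $O_1,\dots,O_{j-1}$.
2. Let $W_j$ be the committee of size $K_j$ for the current profile. By JR, it contains all families $i>j$.
3. Choose a set $O_j$, consisting of one cell in each column of block $j$, such that every member of family $j$ in $W_j$ has at most $0.0101q$ supporters in $O_j$.

The last choice is possible. If the cells are picked uniformly and independently, each candidate violates the bound with probability at most $\exp(-2\cdot10^{-8}\rho_j)<1/K_j$.

The ballots added in step $j$ lie in $W_{j-1}$. So (E2) and (E1) give $W_j\subseteq W_{j-1}$. For the final profile $P$, the committee $W=\mathcal R(P,k)$ therefore lies in every $W_j$. Let $x$ be the number of global candidates in $W$. Let $O=\bigcup_jO_j$, so that $|O|=8\Gamma q$.

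*Committee size $k$.* Voters in the same atom have the same ballot. If $\rho_j$ columns of block $j$ contained unrepresented voters, some local candidate would have $q\ge n/k$ unrepresented supporters. Hence at least $99\%$ of $O$ is represented. A local member of $W$ has at most $0.0101q$ supporters in $O$. A global candidate has at most $M=0.0001q$, because no later block approves it once its electorate has met $O$. Thus

$$7.92\,\Gamma\le0.0101(808\Gamma-x)+0.0001x,$$

which gives $x<25\Gamma$.

*Committee size $k/4$.* There are $99\Gamma$ global candidates whose electorates are pairwise disjoint and avoid $O$. Each is approved by its whole electorate. The quota is now at most $4q$, so at least $4q$ voters of each such electorate are represented. The committee is a subset of $W$, so it represents at most $202\Gamma q+7qx$ regular voters. Thus $396\Gamma\le202\Gamma+7x$, which gives $x>27\Gamma$, a contradiction. ∎

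Arranging the blocks in a tree lets us repeat this conflict at many levels of cohesiveness. The rule then has to pay for each level separately.

**Theorem 3.** Every elimination rule $\mathcal R$ satisfies $\sum_{\ell\ge1}d_{\mathcal R}(\ell)/\ell^2<\infty$.

*Proof.* The claim is trivial if $d_{\mathcal R}$ is bounded, so assume that it is not. Fix $h\ge2$. By (1), it suffices to prove that

$$\sum_{t=1}^h\frac{d_{\mathcal R}(2^t)}{2^t}\le20.$$

**Parameters.** Choose $\Lambda$ with $d_{\mathcal R}(\Lambda)\ge2^h$, and a power of two $\beta\ge4h$. Take a complete $\beta$-ary tree with leaves at level $1$ and root at level $h$. It has $L=\beta^{h-1}$ leaves. Number its nodes $1,\dots,J$ in post-order, so that the subtree of node $j$ is an interval of numbers ending at $j$. Write $t(j)$ for the level of node $j$.

For a power of two $Q\ge L$, put

$$\rho_j=Q^{J+1-j},\qquad\Gamma=Q^J,\qquad k=8hL\Gamma,\qquad K_j=2\Lambda Jk\,(2h)^{\rho_{j+1}}.$$

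Then $K_1>\dots>K_J>k$. As $Q$ grows, $\ln K_j=O(\rho_{j+1}\ln Q)$, whereas $\rho_j=Q\rho_{j+1}$. We may therefore fix $Q$ such that

$$K_j<\exp(2\rho_j/h^2)\qquad\text{for all }j\le J.\tag{2}$$

**Voters.** Each leaf carries a table with $2h$ rows and $\Gamma$ columns. Every cell holds $M$ regular voters, at positions $1,\dots,M$. Again $M$ is chosen last so that all group sizes are integers. There are $n_0=2hL\Gamma M=kM/4$ regular voters. Put $g_t=2^{t-1}M$.

**Candidates.** Fix a node $j$ of level $t$. Cut the column indices into intervals of length $\rho_j/\beta^{t-1}$, and the positions into intervals of length $g_t/\rho_j$. These lengths divide $\Gamma$ and $M$, respectively.

A *bundle* of $j$ consists of one interval of each kind, taken in all $\beta^{t-1}$ leaves of the subtree of $j$. It involves $\rho_j$ columns in total. Node $j$ has $(\beta/2)^{t-1}\Gamma\le k$ bundles.

A *party* of $j$ is a bundle together with a choice of one row in each of its columns. Its *electorate* consists of the $g_t$ voters in the chosen cells at the bundle's positions. The number $p_j$ of parties of $j$ does not depend on $M$, and $p_j\le k(2h)^{\rho_j}$.

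Each party of $j$ has $\Lambda$ candidates of its own. It also has $n_0/(Jp_j)$ anchors, who approve exactly these candidates. There are $n_0$ anchors in all, so every profile below has

$$n\le2n_0=kM/2.$$

By (2), $m\ge(2h)^{\rho_1}>K_1$, so all the committee sizes we use are feasible.

**Ballots.** Let $P_0$ consist of the anchors, and let $W_0=C$. We define profiles $P_j$, committees $W_j$ and sets $O_j$ of regular voters. A party is *alive* in step $j$ if its electorate is disjoint from $O_1\cup\dots\cup O_{j-1}$. Step $j=1,\dots,J$ has three parts.

1. If $j$ is not a leaf, put $P_j=P_{j-1}$. If it is a leaf, obtain $P_j$ by adding its voters. Each of them approves exactly those candidates in $W_{j-1}$ that belong to an alive party whose electorate contains her.
2. Put $W_j=\mathcal R(P_j,K_j)$.
3. Choose $O_j$, consisting of one cell in each column of the subtree of $j$ and disjoint from $O_1,\dots,O_{j-1}$, with the following property:

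> $(*)$ If a party of $j$, or of a descendant of $j$, has a candidate in $W_j$, then at most a $2/h$ fraction of its electorate lies in $O_j$.

To see that $O_j$ exists, note that the earlier sets occupy $t(j)-1<h$ cells of each relevant column. Pick one of the other cells uniformly at random, independently across columns. A party as in $(*)$ has its electorate spread equally over at least $\rho_j$ columns. In each of them, its cell is picked with probability at most $1/h$. It therefore violates $(*)$ with probability at most $\exp(-2\rho_j/h^2)$. There are at most $K_j$ such parties, so by (2) some choice works.

Consider a party of a node $j'>j$. It has at least

$$\frac{n_0}{Jk(2h)^{\rho_{j+1}}}=\frac{2\Lambda n_0}{K_j}\ge\frac{\Lambda n}{K_j}$$

anchors, who thus form a $\Lambda$-cohesive group for committee size $K_j$. By the choice of $\Lambda$,

$$W_j\text{ contains at least }2^h\text{ candidates of every party of every node }j'>j.\tag{3}$$

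This also holds for $j=0$, since $\Lambda\ge2^h$. In particular, all ballots are non-empty, because the parties of a leaf are alive when its voters are added.

The ballots added in step $j$ lie in $W_{j-1}$. For $j\ge2$, (E2) gives $\mathcal R(P_j,K_{j-1})=W_{j-1}$. Writing $W=\mathcal R(P_J,k)$ and applying (E1), we obtain

$$W\subseteq W_J\subseteq\dots\subseteq W_1\subseteq W_0.$$

We now bound the following quantity in two ways, in the final profile $P_J$:

$$\Psi=\sum_{j=1}^J\frac1{g_{t(j)}}\sum_{i\in O_j}\operatorname{sat}_i(W)=\sum_{c\in W}\sum_{j=1}^J\frac{|N(c)\cap O_j|}{g_{t(j)}}.$$

**Lower bound.** Let $j$ have level $t$. For each bundle of $j$, take the party that chooses the cells of $O_j$. The electorates of these parties partition $O_j$.

These parties are alive in steps $1,\dots,j$, and all voters of $O_j$ are added in those steps. Hence the whole electorate of such a party approves its candidates in $W_{j-1}$. By (3), there are at least $2^h$ of them. The electorate has $g_t\ge2^tn/k$ members, so it is $2^t$-cohesive. Thus the average satisfaction in $O_j$ is at least $d_{\mathcal R}(2^t)$.

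The sets $O_j$ of any one level contain $L\Gamma M$ voters in total. Therefore

$$\Psi\ge\sum_{t=1}^h\frac{L\Gamma M}{2^{t-1}M}\,d_{\mathcal R}(2^t)=\frac k{4h}\sum_{t=1}^h\frac{d_{\mathcal R}(2^t)}{2^t}.$$

**Upper bound.** Let $c\in W$ belong to a party $\pi$ of a node $u$ of level $\tau$. Only $u$, its ancestors and its descendants can contribute to the term of $c$.

If $j$ is $u$ or an ancestor of $u$, then $c\in W_j$, so $(*)$ applies. Together these nodes contribute at most $\sum_{t\ge\tau}(2/h)\,g_\tau/g_t\le4/h$.

For the proper descendants, let $j^*$ be the first node such that $O_{j^*}$ meets the electorate of $\pi$. If there is none, they contribute nothing. Nodes before $j^*$ also contribute nothing. If $j>j^*$ is not an ancestor of $j^*$, then all leaves in its subtree come after $j^*$. The party $\pi$ is no longer alive by then, so nobody in $O_j$ approves $c$.

Hence at most one node of each level contributes. A descendant of level $t$ has $g_\tau/\beta^{\tau-t}$ members of the electorate of $\pi$ in its subtree. So the proper descendants contribute at most

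$$\sum_{t<\tau}(2/\beta)^{\tau-t}\le4/\beta\le1/h.$$

Summing over $c\in W$ gives $\Psi\le5k/h$. Comparing the two bounds completes the proof. ∎

**Corollary 4.** No elimination rule satisfies $\alpha$-EJR for a constant $\alpha>0$.

*Proof.* Under $\alpha$-EJR, fewer than half of the members of an $\ell$-cohesive group can have satisfaction below $\lfloor\alpha\ell/2\rfloor$. So $d_{\mathcal R}(\ell)\ge\frac12\lfloor\alpha\ell/2\rfloor$, contradicting Theorem 3. ∎

We next construct rules that match Theorem 3. As Papasotiropoulos (2026) observes, RevSeqPAV may delete a candidate because its supporters have substitutes, and later delete the substitutes too. The following two lemmas let us protect the substitutes of many groups at once.

For a non-empty group $V$ and a set $S\subseteq C$, define

$$G_V(S)=\sum_{i\in V}\frac1{\operatorname{sat}_i(S)+1}.$$

Given a list of groups with *caps* $u_V>G_V(S)$, define the potential

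$$\Phi(S,u)=\sum_V\frac{G_V(S)}{u_V-G_V(S)}.$$

For $\tau>1$, let $u'=\frac\tau{\tau-1}u$. Call a candidate $y\in S$ *$\tau$-safe* if $G_V(S\setminus\{y\})<u'_V$ for all listed $V$ and $\Phi(S\setminus\{y\},u')\le\Phi(S,u)$.

**Lemma 5.** At most $\tau+\Phi(S,u)$ candidates in $S$ fail to be $\tau$-safe.

*Proof.* If the list is empty, all candidates are safe. Otherwise write $G_V=G_V(S)$, $\gamma_V=u'_V-G_V$, and $e_V(y)=G_V(S\setminus\{y\})-G_V\ge0$. A voter of satisfaction $s\ge1$ contributes $1/(s(s+1))$ to $e_V(y)$ for each of $s$ candidates $y$. Hence $\sum_ye_V(y)\le G_V$.

Let $D=\frac1\tau\sum_Vu'_VG_V/\gamma_V^2$. Since $u'_V-u_V=u'_V/\tau$,

$$\Phi(S,u)-\Phi(S,u')=\sum_V\frac{G_V(u'_V-u_V)}{(u_V-G_V)\gamma_V}\ge D.$$

Put $a(y)=\frac1D\sum_Vu'_Ve_V(y)/\gamma_V^2$ and $b(y)=\sum_Ve_V(y)/\gamma_V$. If $a(y)+b(y)<1$, then $e_V(y)<\gamma_V$ for all $V$, and

$$\Phi(S\setminus\{y\},u')-\Phi(S,u')=\sum_V\frac{u'_Ve_V(y)}{\gamma_V^2\,(1-e_V(y)/\gamma_V)}\le\frac{Da(y)}{1-b(y)}\le D.$$

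So $y$ is safe. Finally, $\sum_ya(y)\le\tau$ and $\sum_yb(y)\le\Phi(S,u)$, which bounds the number of $y$ with $a(y)+b(y)\ge1$. ∎

**Lemma 6.** Given $f$ non-empty groups and an integer $b$ with $f+2\le b\le|S|$, one can find in polynomial time a set $B\subseteq S$ of size $b$ such that every group $V$ satisfies

$$G_V(B)\le\frac{2|S|}{b-f-1}\,G_V(S).$$

*Proof.* Start with caps $2G_V(S)$, so that the potential equals $f$. When $s>b$ candidates remain, let $\tau=s-f-1$. By Lemma 5, at most $s-1$ candidates are unsafe. Delete the first safe one in a fixed order and raise the caps. The potential stays at most $f$. Altogether the caps grow by the factor

$$\prod_{s=b+1}^{|S|}\frac{s-f-1}{s-f-2}=\frac{|S|-f-1}{b-f-1}.\qquad∎$$

Our rule is parametrized by weights $w_1\ge w_2\ge\dots\ge0$ with $\sum_jw_j\le1$. These conditions imply $w_j\le1/j$.

Call a voter *intact* while none of her approved candidates has been deleted, and *exposed* afterwards. The *intact loss* of a remaining candidate $c$ is

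$$\delta(c)=\sum_{i\in N(c),\ i\text{ intact}}\frac1{|A_i|}.$$

This is Thiele's marginal loss, counted over intact voters only. When $z$ is deleted, let $F_z$ be the set of voters exposed by this deletion, and let $\delta_z=\sum_{i\in F_z}1/|A_i|$ be the intact loss of $z$ at that moment. The sets $F_z$ are pairwise disjoint.

**Definition 3 (Cautious RevSeqPAV).** The rule maintains the remaining set $S$, initially $C$. For each *price* $\theta\in\{2^j/m:j\ge0\}$ it also maintains a *reserve* $Z_\theta\subseteq C$, which starts empty and only grows. The *priority* of a candidate is the largest price whose reserve contains it, or $0$ if there is none. All choices and ties are resolved by a fixed order of the candidates.

Deletions are grouped into *phases*. A phase that starts with $\sigma\ge20$ candidates has $T=\lfloor\sigma/10\rfloor$ rounds and begins with an empty list of groups. Each round has three steps.

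1. For each price $\theta$, as long as some $c\in S\setminus Z_\theta$ satisfies
$$\sum_{i\in N(c),\ i\text{ exposed}}w_{\operatorname{sat}_i(Z_\theta)+1}>\theta,$$
add such a candidate to $Z_\theta$.
2. *Veto* the $T$ members of $S$ with the highest priority. Also veto all members that are not $T$-safe for the current list.
3. Delete a non-vetoed candidate $z$ of smallest intact loss. Multiply all caps by $T/(T-1)$. Then, if $F_z\ne\emptyset$, add $F_z$ to the list with cap $2\delta_z$.

At the end of the phase, let $\delta^*$ be the largest $\delta_z$ among its deletions, and perform one more step.

4. For each price $\theta$, let $f$ be the number of listed groups with more than $\theta$ voters. If $f\ge1$, put $b=f+1+\lceil12\sigma\delta^*/\theta\rceil$. Add to $Z_\theta$ the set given by Lemma 6 for these $f$ groups, or all of $S$ if $b>|S|$.

Once fewer than $20$ candidates remain and no phase is in progress, continue as RevSeqPAV. The committee of size $k$ consists of the last $k$ remaining candidates.

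**Theorem 7.** Cautious RevSeqPAV is an elimination rule. Given rational weights $w_1,\dots,w_m$, it runs in polynomial time. Its committee $W$ of any size $k$ satisfies

$$\sum_{i\in N(z)}w_{\operatorname{sat}_i(W)+1}<10^5\,\frac nk\qquad\text{for every }z\notin W.$$

*Proof.* **The rule is well defined.** Just after $z$ is deleted, $G_{F_z}(S)=\delta_z$. So listing $F_z$ adds exactly $1$ to the potential. Deleting a safe candidate and raising the caps does not increase the potential, which is therefore at most $T$ throughout a phase. By Lemma 5, at most $3T$ candidates are vetoed. Hence in every round at least $\sigma-4T\ge0.6\sigma$ candidates are not vetoed.

A cap is raised at most $T-1$ times, by a total factor below $3$. So, if $F_z\ne\emptyset$,

$$G_{F_z}(S)\le6\delta^*\quad\text{from the deletion of }z\text{ until the end of its phase.}\tag{4}$$

**Axioms and running time.** The reserves, lists, caps and vetoes are determined by the earlier deletions and the ballots of exposed voters. Give vetoed candidates score $\infty$ and all others score $\delta(c)$. Adding an intact voter can only raise the scores of her own candidates, and changes no other score. The same is true in the final RevSeqPAV rounds. So Proposition 1 applies.

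Reserves with $\theta>n$ stay empty, so only $O(\log(2nm))$ prices matter. All numbers are rationals of polynomial length, so every step takes polynomial time.

**The losses of all phases are small in total.** We claim that

$$\sum_{\text{phases}}\sigma\delta^*\le60n.\tag{5}$$

Consider a phase, and the round in which its value $\delta^*$ is attained. In that round, at least $0.6\sigma$ candidates have intact loss at least $\delta^*$. By the time at most $0.3\sigma$ candidates remain, at least $0.3\sigma$ of them have been deleted.

An intact voter contributes at most $1$ to all intact losses together. So these deleted candidates had, between them, at least $0.3\sigma\delta^*$ distinct intact supporters. Each of these voters is exposed by a deletion made when $0.3\sigma<|S|\le\sigma$.

For $\sigma\ge20$ we have $T\ge\sigma/15$, so each phase shrinks $S$ to at most $14/15$ of its size. Since $(15/14)^{18}>10/3$, each voter is counted for at most $18$ phases. Thus $\sum0.3\sigma\delta^*\le18n$, which proves (5).

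**The reserves are small.** Fix a price $\theta$. Each addition in step 1 increases

$$\sum_i\bigl(w_1+\dots+w_{\operatorname{sat}_i(Z_\theta)}\bigr)$$

by more than $\theta$. This quantity never decreases and is at most $n$, so there are at most $n/\theta$ such additions.

Step 4 adds at most $3f+12\sigma\delta^*/\theta$ candidates per phase. The groups counted by $f$ are disjoint, also across phases, so the values of $f$ sum to at most $n/\theta$. With (5), this gives

$$|Z_\theta|\le(1+3+720)\,n/\theta.$$

Summing over the prices $\theta,2\theta,4\theta,\dots$, at most $1448n/\theta$ candidates ever have priority at least $\theta$.

**The guarantee.** For $k<20$ the claim is trivial, because the sum is at most $n$. Let $k\ge20$, and take the price $\theta$ with

$$22500\,n/k\le\theta<45000\,n/k.$$

Fewer than $k/15$ candidates ever have priority at least $\theta$. Every deletion made while $|S|>k$ belongs to a phase with $T>k/15$, so it spares all candidates that currently have such a priority. Consequently, every candidate added to $Z_\theta$ while $|S|\ge k$ belongs to $W$.

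Let $z\notin W$. When $z$ was deleted, it was not in $Z_\theta$, and step 1 had terminated. The reserve $Z_\theta$ at that time is contained in $W$, and the weights are non-increasing. So the supporters of $z$ who were already exposed contribute at most $\theta$ to the sum.

The other supporters form $F_z$. They contribute at most $\theta$ if $|F_z|\le\theta$. Otherwise, since $w_j\le1/j$, it suffices to bound $G_{F_z}(W)$. There are two cases.

- **Case 1.** The phase of $z$ ends with at least $k$ candidates. Since $|Z_\theta|<k$, step 4 did not add all of $S$. It therefore added a set $B\subseteq W$ given by Lemma 6. By (4),
$$G_{F_z}(W)\le G_{F_z}(B)\le\frac{2\sigma\cdot6\delta^*}{12\sigma\delta^*/\theta}=\theta.$$
- **Case 2.** The phase of $z$ ends with fewer than $k$ candidates. Then $W$ is one of the sets $S$ covered by (4). By (5), $G_{F_z}(W)\le6\delta^*\le360n/\sigma\le\theta$.

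The whole sum is thus at most $2\theta<10^5n/k$. ∎

**Corollary 8.** There is a polynomial-time elimination rule with the following property. For every $\ell$ and every group with $\ell$ common candidates, fewer than

$$10^5\,\ell\log_2^2(4\ell)\,\frac nk$$

members of the group have satisfaction below $\ell$. This rule has proportionality degree $\Omega(\ell/\log^2\ell)$ as $\ell\to\infty$, and its committees of size $k$ satisfy $\alpha$-EJR for $\alpha=10^{-5}/\log_2^2(4k)$.

*Proof.* Put $w_j=1/(2^t(t+1)(t+2))$ for $2^t\le j<2^{t+1}$ and $t\ge0$. These weights are non-increasing and sum to $1$, and $1/w_\ell\le\ell\log_2^2(4\ell)$.

If all common candidates are elected, no member has satisfaction below $\ell$. Otherwise apply Theorem 7 to an unelected common candidate. Each member of satisfaction below $\ell$ contributes at least $w_\ell$, which gives the first claim. The claim about $\alpha$-EJR follows because only $\ell\le k$ is relevant.

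Finally, for large $\ell$, let $j$ be the largest integer with $10^5j\log_2^2(4j)\le\ell/2$. At least half of any $\ell$-cohesive group has satisfaction at least $j=\Omega(\ell/\log^2\ell)$. ∎

Other choices of weights reach every growth rate that Theorem 3 allows, without even a constant-factor loss.

**Theorem 9.** Let $d:\mathbb N\to[0,\infty)$ be non-decreasing. There is an elimination rule $\mathcal R$ with $d_{\mathcal R}(\ell)\ge d(\ell)$ for all sufficiently large $\ell$ if and only if $\sum_{\ell\ge1}d(\ell)/\ell^2<\infty$.

*Proof.* Necessity is Theorem 3. For sufficiency, let $\kappa=10^5$ and $D_t=\lceil2d(2^{t+1})\rceil$. By (1), there is $t_0$ such that $2\kappa\sum_{t\ge t_0}D_t2^{-t}\le1$. Run Cautious RevSeqPAV with the weights

$$w_j=2\kappa\sum_{t\ge t_0:\ D_t\ge j}2^{-t}.$$

They are non-increasing and sum to at most $1$.

Let $2^t\le\ell<2^{t+1}$ with $t\ge t_0$, and let $V$ be $\ell$-cohesive. If all its common candidates are elected, every member has satisfaction at least $\ell\ge2^t\ge D_t\ge d(\ell)$.

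Otherwise apply Theorem 7 to an unelected common candidate. Each member of satisfaction below $D_t$ contributes at least $2\kappa2^{-t}\ge2\kappa/\ell$. So there are at most $\ell n/(2k)\le|V|/2$ such members. The average satisfaction is therefore at least $D_t/2\ge d(\ell)$. ∎

## 4 Approximation Guarantees of Elimination Rules

For proportionality, a better deletion criterion recovers most of what RevSeqPAV loses. For the PAV score, a polynomial loss is unavoidable. The rule must either keep too many overlapping candidates in a large committee, or pass over the only strong candidate when there is a single seat.

**Theorem 10.** For every elimination rule and every $m\ge4$, there is an election with $m$ candidates in which the rule obtains only an $O((\log m/m)^{1/3})$ fraction of the maximum PAV score. The implied constant is absolute.

*Proof.* Put $K=\lfloor m/2\rfloor$, $b=\lceil(K^2\ln K)^{1/3}\rceil\le K$, and $p=b/K$. Let $n_0=K^2\binom Kb$. For $Y\subseteq C$, let $S_Y$ be the profile containing $p^2n_0$ ballots $\{c\}$ for each $c\in Y$.

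Put $U=\mathcal R(S_C,K)$. Let $B$ be the profile of $n_0$ voters in which every $b$-element subset of $U$ occurs $K^2$ times. We distinguish two cases.

**Case 1.** $\mathcal R(S_{C\setminus U}+B,K)=U$. This committee has PAV score $n_0H(b)$. Any $K$ candidates outside $U$ have score $Kp^2n_0$. The ratio is therefore at most

$$\frac{H(b)}{Kp^2}=O\bigl((\log m/m)^{1/3}\bigr).$$

**Case 2.** $\mathcal R(S_{C\setminus U}+B,K)\ne U$. Let $z$ be the first member of $U$ to be deleted on this profile. For some $s\ge K$, the committee of size $s$ contains $U\setminus\{z\}$ but not $z$. By (E2), adding $S_{U\setminus\{z\}}$ leaves that committee unchanged. So (E1) gives

$$z\notin\mathcal R(S_{C\setminus\{z\}}+B,K).\tag{6}$$

Let $B_z$ consist of the ballots of $B$ that contain $z$, and put $P=S_{C\setminus\{z\}}+B_z$. Suppose that $z\in\mathcal R(P,K)$. Applying (E2) first to the ballots of $S_{\{z\}}$ and then to those of $B_z$, we get

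$$\mathcal R(P,K)=\mathcal R(S_C+B_z,K)=\mathcal R(S_C,K)=U.$$

The remaining ballots of $B$ also lie in $U$. Adding them to $P$ therefore keeps the committee $U$, contradicting (6).

Hence $z\notin\mathcal R(P,K)$, and by (E1) the rule does not elect $z$ on $P$ when $k=1$. In $P$, candidate $z$ has $pn_0$ approvals. Any other candidate has $p^2n_0$ approvals from singleton ballots and at most $p^2n_0$ from $B_z$. The ratio is at most $2p=O((\log m/m)^{1/3})$. ∎

## 5 Conclusions

The shortcomings of RevSeqPAV are of two kinds. Its failure of JR, of constant-factor EJR, and of constant-factor approximation of the PAV score is shared by every elimination rule. Its proportionality degree of zero is avoidable: the attainable non-decreasing growth rates are exactly those with $\sum_\ell d(\ell)/\ell^2<\infty$.

Our negative results use (E2) and determinism. We do not know whether they persist under ordinary support monotonicity with additional voters, or whether lotteries over elimination rules can attain linear proportionality degree in expectation. The elections in Theorems 2 and 3 are very large, and the constant in Theorem 7 has not been optimized. For applications such as LiquidFeedback, the next step is an elimination rule that combines the guarantees of Corollary 8 with small constants and with the D'Hondt proportionality of Thiele's method.
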